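\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,tikz}

\newtheorem{defin}{Definition}[section]
\newtheorem{theo}[defin]{Theorem}
\newenvironment{proof}{\noindent{\sc proof: }}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\q}{\mathbf{q}}

\title{\sc Anonymous strategy-proof binary social choices:\\ a short proof of their geometric representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n$ voters choose between two alternatives, each voter being free to declare indifference. Basile, Rao and Bhaskara Rao showed that the anonymous, strategy-proof social choice functions are those obtained by filling a triangular grid with alternating groups of horizontal and vertical segments of maximum length. We give a short, self-contained proof of their theorem, together with uniqueness of the representation. The segments of any filling have $n+1,n,\dots,1$ points, whatever their directions, so a filling amounts to a subset of $\{1,\dots,n+1\}$. Counting along the rows of the grid shows that an anonymous, strategy-proof function amounts to the same thing.
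\end{abstract}

\noindent AMS Subject Classification: 91B14\\
JEL Code: D71\\
Keywords: social choice functions, anonymity, strategy-proofness, indifference.

\section{Introduction}

Consider a society $V$ of $n\ge1$ voters and two alternatives, $a$ and $b$. Each voter reports a preference for $a$, a preference for $b$, or indifference. A \emph{social choice function} (scf) assigns one of the alternatives to every profile of reports. An anonymous scf sees only the number $k$ of reports for $a$ and the number $m$ of reports for $b$. It is therefore a function $f:G\to\{a,b\}$ on the grid
$$G=\{(k,m)\in\mathbb N_0\times\mathbb N_0:\ k+m\le n\}.$$

An \emph{$\{a,b\}$-list} is a finite sequence of integers $\q=(q_1,q_2,\dots)$ with $q_1\ge0$, all later terms positive, and sum $n+1$. A list prescribes a way of filling $G$. Draw $q_1$ horizontal segments, then $q_2$ vertical ones, then $q_3$ horizontal ones, and so forth, each as long as possible among the points not yet covered. Let $f_\q$ equal $a$ on the horizontal segments and $b$ on the vertical ones. Throughout, the \emph{length} of a segment is its number of grid points, and a one-point segment has the direction of its group.

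This paper gives a simpler proof of the main result of Basile, Rao and Bhaskara Rao \cite[Theorem 1.1]{Geo}. We state it with uniqueness included.

\begin{theo}\label{main}
The map $\q\mapsto f_\q$ is a bijection from the $\{a,b\}$-lists onto the anonymous, strategy-proof scfs. The lists whose terms are all at most $n$ correspond exactly to the nonconstant ones.\footnote{The statement printed in \cite{Geo} bounds every term by $n$. This leaves out the lists $(n+1)$ and $(0,n+1)$ of the two constant functions, although the proof given there admits them. Theorem \ref{main} covers both readings.}
\end{theo}

The figure shows the idea of the proof. Here $n=6$ and $\q=(2,1,1,2,1)$, and each segment is labelled with its length.

\begin{center}
\begin{tikzpicture}[scale=0.7]
\draw[help lines] (0,0) grid (6,6);
\draw (0,6)--(6,0);
\draw[ultra thick,magenta] (0,0)--(6,0) (0,1)--(5,1) (1,2)--(4,2);
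\fill[magenta] (3,3) circle (0.11);
\draw[ultra thick,blue] (0,2)--(0,6) (1,3)--(1,5) (2,3)--(2,4);
\foreach \x/\y/\t in {6/0/7,5/1/6,4/2/4,3/3/1}
  \node[above right,magenta] at (\x,\y) {\footnotesize$\t$};
\foreach \x/\y/\t in {2/4/2,1/5/3,0/6/5}
  \node[above right,blue] at (\x,\y) {\footnotesize$\t$};
\node[below] at (6,0) {\footnotesize$k$};
\node[left] at (0,6) {\footnotesize$m$};
\node at (3,-1.1) {\footnotesize Figure 1: magenta for $a$, blue for $b$.};
\end{tikzpicture}
\end{center}

Every length from $7$ down to $1$ occurs once, and the list merely selects the horizontal ones:
$$\mathbf 7,\mathbf 6\ \mid\ 5\ \mid\ \mathbf 4\ \mid\ 3,2\ \mid\ \mathbf 1 .$$
The selected numbers count the points mapped to $a$ in the successive rows. Strategy-proofness says precisely that these points lie at the right end of each row, and that their number strictly decreases from row to row until it reaches zero. Thus lists and strategy-proof functions are two descriptions of the subsets of $\{1,\dots,n+1\}$.

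\bigskip
\noindent{\bf Comparison with previous literature.}
For strict preferences, the anonymous, strategy-proof scfs are the quota majority methods (Moulin \cite[p.~63]{M}). With indifference, representations were given by Lahiri and Pramanik \cite{LP} and by Basile, Rao and Bhaskara Rao \cite{Anon}. The count $2^{n+1}$, which is immediate from our proof, is already in \cite[Corollary 2.9]{Anon}, where it is obtained by matching sequences of quotas with subsets. A later paper \cite{Char} treats a more general model by means of antichains. Anonymous monotone voting rules with abstention were studied and counted earlier by Freixas and Zwicker \cite{FZ}, and subclasses are enumerated in \cite{FS}.

The closest work is \cite{Geo}. The grid, the lists, the notion of dual monotonicity and its equivalence with strategy-proofness all come from there. The proof in \cite{Geo} recovers $q_1,q_2,\dots$ from a given function by a recursion that scans a column and a row in turn, with a stopping case and a continuing case at each stage. The filled regions are described as unions of cones. Our proof needs neither that recursion nor the cones: it counts once in each row and compares adjacent rows.

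The encoding by row lengths is classical in combinatorics. It is the description of shifted Young diagrams by partitions into distinct parts; see \cite{St,SZ}, and \cite{CG} for the equivalent description by binary strings. Our contribution is to observe that an $\{a,b\}$-list is this same encoding written in blocks, and to derive Theorem \ref{main} from that fact. None of the cited results is used in the proof.

\bigskip
Section \ref{notions} fixes the definitions and expresses strategy-proofness as a pair of inequalities. Section \ref{dually} states the two correspondences with subsets and deduces Theorem \ref{main}. Section \ref{cones} checks that our $f_\q$ agrees with the cone formula of \cite{Geo}. The two correspondences are proved in the Appendix.

\section{Definitions and notation}\label{notions}

\begin{defin}
A scf is {\bf anonymous} if permuting the voters' reports never changes its value. It is {\bf strategy-proof} if no voter, whatever the others report, can obtain by a false report an alternative that she strictly prefers to the outcome of her true report.
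\end{defin}

Two profiles differ by a permutation exactly when they have the same pair $(k,m)$, and every point of $G$ arises from a profile. This justifies identifying anonymous scfs with functions $f:G\to\{a,b\}$.

\emph{Row $m$} consists of the $n+1-m$ points $(0,m),\dots,(n-m,m)$. We write $\ell=n-k-m$ for the number of indifferent voters, which is also the distance from $(k,m)$ to the right end of its row. We order the alternatives by $b<a$.

\begin{defin}
A function $f:G\to\{a,b\}$ is {\bf dually monotone} if
\begin{equation}\label{dm}
f(k,m+1)\ \le\ f(k,m)\ \le\ f(k+1,m)\qquad\text{whenever }k+m<n .
\end{equation}
\end{defin}

\begin{theo}\label{sp}
An anonymous scf $f$ is strategy-proof if and only if it is dually monotone.
\end{theo}

\begin{proof}
Fix a voter. The reports of the others give a pair $(k,m)$, which can be any point of $G$ with $k+m<n$. By reporting $b$, indifference or $a$, the voter obtains respectively the first, second or third term of (\ref{dm}). If she is indifferent, she cannot gain. If she prefers $b$, she cannot gain exactly when the first term is a minimum of the three. If she prefers $a$, she cannot gain exactly when the third is a maximum. These two conditions together are (\ref{dm}).
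\end{proof}

\section{Dually monotone functions and sets of lengths}\label{dually}

Given $S\subseteq\{1,\dots,n+1\}$, write its elements in decreasing order and append zeros to obtain $s_0,s_1,\dots,s_n$. Then $s_m\le n+1-m$, so we may define $g_S:G\to\{a,b\}$ to be $a$ at the last $s_m$ points of row $m$, for every $m$, and $b$ elsewhere. In symbols,
\begin{equation}\label{gS}
g_S(k,m)=a\iff \ell<s_m .
\end{equation}
Counting the points mapped to $a$ in each row recovers $S$, so distinct sets give distinct functions.

\begin{theo}\label{rows}
A function $f:G\to\{a,b\}$ is dually monotone if and only if $f=g_S$ for some $S\subseteq\{1,\dots,n+1\}$.
\end{theo}

Given a list $\q$, cut the sequence $n+1,n,\dots,1$ into consecutive blocks of $q_1,q_2,\dots$ terms. Let $S(\q)$ be the union of the odd-numbered blocks. The map $\q\mapsto S(\q)$ is a bijection from the lists onto the subsets of $\{1,\dots,n+1\}$. Indeed, for a given $S$ the blocks must be the maximal runs of members and of nonmembers of $S$, preceded by an empty block if $n+1\notin S$.

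\begin{theo}\label{fill}
For every list $\q$, the prescribed segments are uniquely determined and cover $G$, and $f_\q=g_{S(\q)}$.
\end{theo}

Both theorems are proved in the Appendix. They give the main result at once.

\bigskip
\noindent{\sc proof of Theorem \ref{main}: }
By Theorems \ref{sp} and \ref{rows}, the map $S\mapsto g_S$ is a bijection from the subsets of $\{1,\dots,n+1\}$ onto the anonymous, strategy-proof scfs. By Theorem \ref{fill}, its composition with the bijection $\q\mapsto S(\q)$ is $\q\mapsto f_\q$. The only lists with a term greater than $n$ are $(n+1)$ and $(0,n+1)$, and they give the constants $a$ and $b$.\hspace*{\fill}$\Box$

\section{Comparison with the description by cones}\label{cones}

In \cite[Section 3]{Geo} the function $f_\q$ is also described by a formula, and the main theorem is restated in those terms. We check that this version follows too. Put
\begin{align*}
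Q_a&=\{(0,q_1-1),\ (q_2,q_1+q_3-1),\ (q_2+q_4,q_1+q_3+q_5-1),\ \dots\},\\
Q_b&=\{(q_2-1,q_1),\ (q_2+q_4-1,q_1+q_3),\ \dots\}.
\end{align*}
The formula assigns $a$ to the points of $G$ in the cones $\{k\ge k^*,\ m\le m^*\}$ with vertex $(k^*,m^*)\in Q_a$. It assigns $b$ to those in the cones $\{k\le k^*,\ m\ge m^*\}$ with vertex in $Q_b$. If $q_1=0$, the first cone misses $G$ and can be ignored.

The points of $Q_a$ are the left ends of the last segments of the horizontal groups, and each cone contains its whole group. Any point of $G$ in such a cone is reached from the vertex, within $G$, by moving down and then right. By (\ref{dm}), $f_\q$ equals $a$ there. Hence these cones cover exactly $\{f_\q=a\}$. Likewise, the points of $Q_b$ are the lower ends of the last segments of the vertical groups. Moving left and then up shows that their cones cover exactly $\{f_\q=b\}$.

\section{Appendix: proofs}

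\subsection{Proof of Theorem \ref{rows}}

The right-hand inequality in (\ref{dm}) says that, in each row, the points mapped to $a$ come last. Equivalently, there are integers $s_m$ with $0\le s_m\le n+1-m$ such that
$$f(k,m)=a\iff\ell<s_m .$$
For such an $f$, the left-hand inequality reads
$$\ell-1<s_{m+1}\ \Longrightarrow\ \ell<s_m\qquad(0\le m<n,\quad 1\le\ell\le n-m).$$
Since $s_{m+1}\le n-m$, this holds exactly when, for every $m<n$, either $s_{m+1}=0$ or $s_{m+1}<s_m$. That is, the positive terms of $s_0,\dots,s_n$ come first and strictly decrease. These are exactly the sequences used in (\ref{gS}).\hspace*{\fill}$\Box$

\subsection{Proof of Theorem \ref{fill}}

For $i+j\le n$, the set
$$T_{i,j}=\{(k,m)\in G:\ m\ge i,\ k\ge j\}$$
is a right triangle whose two legs both have length $n+1-i-j$. Its unique longest horizontal segment is the bottom leg, which ends at the right end of row $i$. Removing it leaves $T_{i+1,j}$. Its unique longest vertical segment is the left leg. Removing it leaves $T_{i,j+1}$.

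The filling starts from $T_{0,0}=G$. Whatever the list, its segments therefore have lengths $n+1,n,\dots,1$ and exhaust $G$, and the horizontal ones occupy the right ends of rows $0,1,2,\dots$ in turn. The lengths of the horizontal ones are the numbers in the odd-numbered blocks, that is, the elements of $S(\q)$ in decreasing order. Hence $f_\q=g_{S(\q)}$.\hspace*{\fill}$\Box$

\end{document}
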